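# Finite-sample testing of symmetry of innovations in autoregression with stable, unit and explosive roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $AR(p)$ series of length $n$ is observed. Its coefficient vector $\beta$ and the distribution function (d.f.) $G$ of its innovations are unknown. We assume only $|\beta|\le n$, so the characteristic roots may be stable, unit or explosive, may be repeated, and may move with $n$.

In the first situation the centre of symmetry is unknown. We construct a test whose level is at most $\alpha$ for every sample size, all initial values and every symmetric $G$. Suppose that the initial values are polynomially bounded, and that $G$ is Hölder continuous with polynomially decaying tails. Then the test detects asymmetry of order $(\ln n/n)^{1/2}$, uniformly in $\beta$. If $G$ also has a $\frac12$-Hölder density, the test statistic is within $O_P(n^{-1/4}\ln^{3/4}n)$ of the one computed from the true innovations, again uniformly in $\beta$. Without some bound on the initial values, $G$ cannot be estimated uniformly consistently, even in Gaussian $AR(2)$.

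In the second situation the centre is zero. We give an omega-square test with finite-sample level for all continuous symmetric $G$. Under the above conditions, for centred innovations of finite variance, it has the limiting local power of the test based on the true innovations. This holds uniformly over bounded $\beta$ whose roots stay away from the single point $1$.

## 1. Introduction and statement of the problem

Let $u_{1-p},\dots,u_n$ be observed, where

$$u_t=\beta^TX_t+\varepsilon_t,\qquad X_t=(u_{t-1},\dots,u_{t-p})^T,\qquad t=1,\dots,n. \tag{1.1}$$

The order $p$ is known and $n\ge p+2$. The innovations $\varepsilon_t$ are i.i.d. with an unknown d.f. $G$. They need not be centred, so (1.1) allows an intercept. The initial vector $X_1$ is non-random; a random one, independent of the innovations, is handled by conditioning. The only standing assumption on the coefficients is $|\beta|\le n$, where $|\cdot|$ is the Euclidean norm. Each of $\beta$, $X_1$, $G$ may depend on $n$.

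For $b\in\mathbb R^p$ define the residuals and their empirical d.f.,

$$e_t(b)=u_t-b^TX_t,\qquad G_{n,b}(x)=n^{-1}\sum_{t=1}^nI(e_t(b)\le x).$$

Then $G_n:=G_{n,\beta}$ is the empirical d.f. of the unobservable innovations. We study two hypotheses:

$$\mathbb S_*:\ G\text{ is symmetric about some point};\qquad \mathbb S:\ G\text{ is symmetric about zero}.$$

Boldin and Shabakaeva [3] carried Orlov's omega-square test [16] for $\mathbb S$ over to stationary autoregression. Their argument rests on the relation

$$\sup_x n^{1/2}|G_{n,\hat\beta}(x)-G_n(x)|=o_P(1), \tag{1.2}$$

which goes back to Boldin [2]. Here $\hat\beta$ is $\sqrt n$-consistent, and $G$ has zero mean, finite variance and a bounded second derivative.

Koul and Levental [9] treated the explosive case. Ling [12] and Lee and Wei [11] showed that a root at $1$ makes the limit of the residual process non-Gaussian. Engler and Nielsen [6] showed that once an intercept is fitted, the limit no longer depends on the roots. These are limit theorems for a fixed $\beta$ and for innovations with a density. In regression, even a jump of the density can destroy uniform weak convergence of the least squares residual process [4].

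Symmetry is usually checked before inference on $\beta$, when the position of the roots is still unknown. We therefore ask whether one test can keep its level in finite samples for all roots and, uniformly over them, match the test that sees the innovations. Theorems 2.2 and 3.2 give a positive answer. Their power statements need polynomially bounded initial values and mild regularity of $G$. For $\mathbb S$ they also need centred innovations of finite variance, bounded $\beta$, and no root near $1$.

The devices that secure the level are known. We invert permutation tests to obtain a confidence set for $\beta$, as in [8], and take the least favourable point of this set, as in [1, 5]. Measuring dependence between residuals and regressors is an idea of Manski [14].

The new part is the proof that every point of the set gives accurate residuals, uniformly over the roots. Analyses of autoregression with general roots usually separate stable, unit and explosive components [10, 18], with constants that depend on the roots. Uniform asymptotic inference for a first-order coefficient is developed in [13]. Our Lemma 4.1 uses no information about the roots. It compares the design with a non-random norm by viewing a determinant as a polynomial in the first innovation.

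The first situation is treated in Section 2 and the second in Section 3. Section 4 contains the proofs. We write $\|\cdot\|$ for the supremum norm and put

$$\operatorname{dist}(F,G)=\inf_a\|F(\cdot+a)-G\|,\qquad \delta_n=(\ln n/n)^{1/2}.$$

## 2. Testing symmetry in the scheme with an unknown centre

Fix $0<\alpha<1$, and put $\alpha_n=\alpha n^{-1/5}$ and $N=n-\lfloor n^{1/4}\rfloor$. For a candidate $b$, write $e_t=e_t(b)$ and let $\bar e$ be the mean residual.

We use two statistics. The first measures how much a short linear filter can reduce the residuals:

$$R_n(b)=1-\frac{\min_{|c|=1,\ a\in\mathbb R}\ \sum_{t=p+1}^n\big(\sum_{j=0}^pc_je_{t-j}-a\big)^2}{\sum_{t=1}^n(e_t-\bar e)^2}.$$

It is set to zero if the denominator vanishes.

The second measures dependence between the residuals and the regressors. Let $\mathcal V$ be the space of sequences $\zeta_t=\theta^TX_t+a$, where $(\theta,a)\in\mathbb R^{p+1}$. For $\zeta\in\mathcal V$ put

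$$w_t=\min\{1,\max\{0,\zeta_t\}\},\qquad W=\sum_{t\le N}w_t,\qquad \kappa=\ln\big(n+\max_{t\le N}|\zeta_t|\big),$$

and define

$$T_n(b)=\sup_{\zeta\in\mathcal V,\ x\in\mathbb R}\frac{\big|\sum_{t\le N}w_t\,[I(e_t\le x)-G_{n,b}(x)]\big|}{\sqrt{\kappa W}+\kappa}.$$

For each permutation $\pi$ of $1,\dots,n$, run the recursion (1.1) from $X_1$ with coefficients $b$ and innovations $e_{\pi(1)},\dots,e_{\pi(n)}$. Recompute both statistics at $b$ from the new series. Let $p_R(b)$ and $p_T(b)$ be the fractions of permutations for which the recomputed statistic is at least the observed one. Put

$$\mathcal C_n=\{b:\ |b|\le n,\ \ p_R(b)>\alpha_n/2,\ \ p_T(b)>\alpha_n/2\}.$$

At $b=\beta$ both statistics are fixed functions of the exchangeable vector $(\varepsilon_1,\dots,\varepsilon_n)$, so $p_R(\beta)$ and $p_T(\beta)$ are valid permutation p-values. Hence, for all $n,\beta,X_1,G$,

$$\mathsf P(\beta\in\mathcal C_n)\ge1-\alpha_n. \tag{2.1}$$

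The statistics are Borel functions of the data and $b$. Events that quantify over $b$ are therefore universally measurable.

The accuracy of $\mathcal C_n$ is studied under the following conditions. The constant $A\ge1$ is arbitrary and is not used by the procedure.

**Condition (i).** $|X_1|\le n^A$; $\ \mathsf P(|\varepsilon_1|>x)\le Ax^{-1/A}$ for $x>0$; and $|G(x)-G(y)|\le A|x-y|^{1/A}$ for all $x,y$.

**Condition (ii).** $G$ has a density $g$ with $|g(x)-g(y)|\le A|x-y|^{1/2}$ for all $x,y$.

Condition (i) requires neither a mean nor a density. It admits the Cauchy, uniform, gamma and Cantor laws. Condition (ii) holds if $G''$ is bounded, and also if the Fisher information for location is finite.

Below, $C$ and $n_0$ depend only on $p$, $A$ and $\alpha$.

**Theorem 2.1.** *Let Condition (i) hold and $n\ge n_0$. With probability at least $1-2\alpha_n$, the set $\mathcal C_n$ contains $\beta$ and the following statements hold.*

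$1^0$. *For every $b\in\mathcal C_n$,*
$$\operatorname{dist}(G_{n,b},G)\le C\delta_n.$$

$2^0$. *If Condition (ii) also holds, then for every $b\in\mathcal C_n$,*
$$\operatorname{dist}(G_{n,b},G_n)\le C\delta_n^{3/2}.$$

Statement $2^0$ is (1.2) up to a shift, with a rate, and uniformly over all configurations of the roots.

Now let $\mathcal H$ be any nonempty class of d.f.s that is closed under shifts. For $\mathbb S_*$ it is the class of all d.f.s symmetric about some point. Put

$$D_n(b)=n^{1/2}\inf_{F\in\mathcal H}\|G_{n,b}-F\|.$$

Choose $c_n\le\big(\tfrac12\ln\frac2{\alpha-\alpha_n}\big)^{1/2}$ such that $\mathsf P(D_n(\beta)>c_n)\le\alpha-\alpha_n$ for all $G\in\mathcal H$. This is a requirement on i.i.d. samples only. The upper value always satisfies it, by the Dvoretzky–Kiefer–Wolfowitz inequality $\mathsf P(\sqrt n\|G_n-G\|>y)\le2e^{-2y^2}$, see [15]. The critical region is

$$D_n(b)>c_n\quad\text{for all }b\in\mathcal C_n. \tag{2.2}$$

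Denote its probability by $\mathcal W_n$.

**Theorem 2.2.** $1^0$. *If $G\in\mathcal H$, then $\mathcal W_n\le\alpha$ for every $n$, every $X_1$ and every $|\beta|\le n$.*

$2^0$. *Let Condition (i) hold and $n\ge n_0$. If $\inf_{F\in\mathcal H}\|G-F\|\ge C\delta_n$, then $\mathcal W_n\ge1-2\alpha_n$.*

$3^0$. *Let Conditions (i) and (ii) hold and $n\ge n_0$. Then*

$$\mathsf P\big(D_n(\beta)>c_n+Cn^{-1/4}\ln^{3/4}n\big)-2\alpha_n\ \le\ \mathcal W_n\ \le\ \mathsf P\big(D_n(\beta)>c_n\big)+\alpha_n.$$

The outer expressions in $3^0$ depend neither on $\beta$ nor on $X_1$.

The bound on the initial values cannot be deleted from Theorem 2.1, whatever method is used.

**Theorem 2.3.** *Let $p=2$. There is an absolute constant $c>0$ such that for every $n\ge6$ some initial vector $X_1$ has the following property. For every estimator $\tilde G_n$ there are $|\beta|\le6$ and $G\in\{N(0,1),N(0,1/4)\}$ with*

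$$\mathsf P\big(\operatorname{dist}(\tilde G_n,G)\ge c\big)\ge1/3.$$

**Remark 2.1.** Theorem 2.2 also covers tests of normality and of unimodality. For normality, $D_n(\beta)$ has the same law for all $G\in\mathcal H$, so $c_n$ can be its exact quantile. For $\mathbb S_*$, a single critical value may be conservative at a particular $G$, as it is for i.i.d. data.

**Remark 2.2.** We do not know whether the logarithm in Theorem 2.1, $1^0$, can be removed. Laws with atoms are covered by the statement on the level, but not by those on the power. We make no claim about the computational cost of (2.2).

## 3. Testing symmetry in the scheme with zero centre

To test $\mathbb S$ we must remove the shift from Theorem 2.1. This needs one more condition.

**Condition (iii).** $\mathsf E\varepsilon_1=0$, $\ \mathsf E\varepsilon_1^2\le A$, $\ |\beta|\le A$, and $|1-\beta_1-\dots-\beta_p|\ge1/A$.

Explosive roots and unit roots other than $1$ remain allowed, with any multiplicities.

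**Theorem 3.1.** *Let $n\ge n_0$. Each of the following statements holds with probability at least $1-2\alpha_n$.*

$1^0$. *Under Condition (i) and $|\beta|\le A$, every $b\in\mathcal C_n$ satisfies $|b-\beta|\le C\delta_n$.*

$2^0$. *Under Conditions (i)–(iii), every $b\in\mathcal C_n$ satisfies $\|G_{n,b}-G_n\|\le C\delta_n^{3/2}$.*

As in [3, 16], put

$$\omega_n^2(b)=n\int[G_{n,b}(x)+G_{n,b}(-x)-1]^2\,dG_{n,b}(x).$$

The law of $\omega_n^2(\beta)$ is the same for all continuous $G$ satisfying $\mathbb S$. Let $q_n$ be its $(1-\alpha+\alpha_n)$-quantile. We reject $\mathbb S$ when

$$\omega_n^2(b)>q_n\quad\text{for all }b\in\mathcal C_n. \tag{3.1}$$

The local alternatives of [3] are, for large $n$,

$$G=(1-\rho n^{-1/2})P+\rho n^{-1/2}Q,\qquad\rho\ge0, \tag{3.2}$$

where $P$ is symmetric about zero. With $v$ a Brownian bridge, put

$$\omega^2_{\infty}(\rho)=\int\big[v(P(x))+v(P(-x))+\rho\,(Q(x)+Q(-x)-1)\big]^2\,dP(x).$$

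Let $q$ be the $(1-\alpha)$-quantile of $\omega^2_\infty(0)$.

**Theorem 3.2.** $1^0$. *If $G$ is continuous and satisfies $\mathbb S$, then (3.1) has probability at most $\alpha$ for every $n$, every $X_1$ and every $|\beta|\le n$.*

$2^0$. *Let (3.2) hold, where $P$ and $Q$ have zero means, finite variances and $\frac12$-Hölder densities. Then the probability of (3.1) tends to $\mathsf P(\omega^2_\infty(\rho)>q)$. The convergence is uniform over $|X_1|\le n^A$, $|\beta|\le A$, $|1-\sum_j\beta_j|\ge1/A$.*

For $\rho=0$ the limit is $\alpha$. For $\rho>0$ it is the power obtained in [3] for a fixed stationary model. Thus the finite-sample guarantee costs no asymptotic power.

**Remark 3.1.** The scheme with gross errors considered in [3] is not treated here.

## 4. Proofs

We write $\delta=\delta_n$ and take $n$ large. Constants may also depend on an exponent $K$ when one is present.

Two standard facts are used. First, a ball of radius $r$ in a $(p+1)$-dimensional normed space has an $\eta$-net with at most $(1+2r/\eta)^{p+1}$ points.

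The second is a form of Freedman's inequality. Let $m_1,\dots,m_n$ be martingale differences with $|m_t|\le1$. Let their conditional variances be bounded by predictable $v_t\le1$, and put $V=\sum v_t$. Then

$$\mathsf P\Big(\Big|\sum m_t\Big|>2\sqrt{Vy}+y\Big)\le2ne^{-y},\qquad y\ge1. \tag{4.1}$$

Indeed, $\mathsf E\exp(\pm\lambda\sum m_t-\lambda^2V)\le1$ for $0<\lambda\le1$. So, outside an event of probability $2ne^{-y}$, we have $|\sum m_t|\le V/i+yi$ for all $i=1,\dots,n$. Take $i=\max\{1,\lceil\sqrt{V/y}\rceil\}$.

### 4.1. The design for arbitrary roots

The first lemma is deterministic.

**Lemma 4.1.** *Let $p<L\le n$, $|\beta|\le n$ and $K\ge1$. There are a norm $\|\cdot\|_*$ on $\mathbb R^{p+1}$, depending only on $\beta$ and $L$, and real numbers $\mu_1,\dots,\mu_p$, depending only on $\beta,X_1,\varepsilon_2,\dots,\varepsilon_{L-1}$, with the following property. If*

$$|X_1|\le n^K,\qquad\max_t|\varepsilon_t|\le n^K,\qquad\min_i|\varepsilon_1-\mu_i|>n^{-K},$$

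*then for all $(\theta,a)$*

$$n^{-C}\|(\theta,a)\|_*\le\max_{t\le L}|\theta^TX_t+a|\le n^C\|(\theta,a)\|_*. \tag{4.2}$$

*Proof.* Let $B$ be the companion matrix of $\beta$. Put $\psi_j=B^j(1,0,\dots,0)^T$ for $j\ge0$, and $\psi_{-1}=0$. Then

$$X_t=B^{t-1}X_1+\sum_{s<t}\varepsilon_s\psi_{t-1-s}. \tag{4.3}$$

The matrix with columns $\psi_0,\dots,\psi_{p-1}$ is triangular with unit diagonal. Its entries, and those of its inverse, are bounded by $n^C$. In particular, the $(L-1)\times p$ matrix $\Phi$ with rows $(\psi_{t-1}-\psi_{t-2})^T$, $1\le t<L$, has rank $p$. Define

$$\|(\theta,a)\|_*=|\Phi\theta|+|a|.$$

*Upper bound.* Summing rows gives $|\theta^T\psi_j|\le n|\Phi\theta|$ for $j\le L-2$. By the Cayley–Hamilton theorem, $\psi_j=\sum_i\beta_i\psi_{j-i}$ for $j\ge p$. Hence $|\theta^T\psi_j|\le n^C|\Phi\theta|$ for $j\le L+p-2$.

Write $X_1=\sum_{i<p}\xi_i\psi_i$ with $|\xi_i|\le n^C$. Then $B^{t-1}X_1=\sum_{i<p}\xi_i\psi_{t-1+i}$, and (4.3) yields

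$$|\theta^TX_t|\le n^C|\Phi\theta|,\qquad t\le L. \tag{4.4}$$

*Lower bound.* Let $\Delta$ be the matrix with rows $(X_{t+1}-X_t)^T$, $1\le t<L$. By (4.3), $\Delta=Y+\varepsilon_1\Phi$, where $Y$ depends only on $\beta,X_1,\varepsilon_2,\dots,\varepsilon_{L-1}$.

Factor $\Phi=US$, where $U$ has orthonormal columns and $S$ is an invertible $p\times p$ matrix. Then

$$U^T\Delta S^{-1}=M+\varepsilon_1I_p,\qquad M:=U^TYS^{-1}.$$

Let $\mu_1\le\dots\le\mu_p$ be the real parts of the eigenvalues of $-M$. By assumption, $|\det(M+\varepsilon_1I_p)|\ge n^{-pK}$. By (4.4), all singular values of $M+\varepsilon_1I_p$ are at most $n^C$. So the smallest one is at least $n^{-C}$, with a larger $C$. Therefore

$$|\Phi\theta|=|S\theta|\le n^C|\Delta\theta|\le2n^{C+1}\max_{t\le L}|\theta^TX_t+a|.$$

Finally, $|a|\le|\theta^TX_1+a|+n^C|\Phi\theta|$ by (4.4). ∎

By the lemma, an element of $\mathcal V$ chosen after seeing the data can be approximated by a predictable sequence from a small non-random family.

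**Lemma 4.2.** *Let Condition (i) hold and $K\ge1$. With probability at least $1-C/n$ we have $\max_t|\varepsilon_t|\le n^{2A}$, and all $\zeta,\zeta'\in\mathcal V$ bounded in absolute value by $n^K$ for $t\le n$ satisfy*

$$\Big|\frac1n\sum_{t=1}^n\big[I(\varepsilon_t\le\zeta_t)-I(\varepsilon_t\le\zeta'_t)-G(\zeta_t)+G(\zeta'_t)\big]\Big|\le C\delta\Big(\frac1n\sum_{t=1}^n|G(\zeta_t)-G(\zeta'_t)|\Big)^{1/2}+C\delta^2. \tag{4.5}$$

*Proof.* Put $h=n^{-2A}$. The tail bound gives $\mathsf P(\max_t|\varepsilon_t|>n^{2A})\le A/n$. An interval of length $2h$ has $G$-measure at most $C/n^2$, and $\varepsilon_1$ is independent of the $\mu_i$. So (4.2), with $L=n$, holds with probability at least $1-C/n$.

Hence there is a non-random set of at most $n^C$ pairs $(\theta,a)$ with the following property on this event. Every admissible $\zeta$ is within $h$, for all $t$, of the sequence $\tilde\zeta$ given by one of these pairs. Each such $\tilde\zeta$ is predictable.

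For all $\tilde\zeta,\tilde\zeta'$, apply (4.1) with $y=C\ln n$ to the variables

$$I(\varepsilon_t\le\tilde\zeta_t\pm h)-I(\varepsilon_t\le\tilde\zeta'_t\mp h),$$

centred by their conditional means. The conditional variance of each is at most the absolute value of its conditional mean. For large $C$, the union of the exceptional events has probability at most $1/n$.

The two choices of sign bracket $I(\varepsilon_t\le\zeta_t)-I(\varepsilon_t\le\zeta'_t)$. Their conditional means differ from $G(\zeta_t)-G(\zeta'_t)$ by at most $C/n^2$. This gives (4.5). ∎

### 4.2. The permutation distributions

In the next two lemmas, $e_1,\dots,e_n$ is a uniformly random rearrangement of fixed numbers $y_1,\dots,y_n$. The series is generated from it by (1.1), with coefficients $b$ and initial vector $X_1$. The symbols $\mathsf P^*$ and $\mathsf E^*$ refer to this experiment.

**Lemma 4.3.** *For arbitrary $y_1,\dots,y_n$, we have $\mathsf P^*(R_n(b)>1/2)\le C/n$.*

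*Proof.* We may assume $\sum y_i=0$ and $\sum y_i^2=1$. Put $\Gamma_{ij}=\sum_{t>p}e_{t-i}e_{t-j}$ for $0\le i,j\le p$.

Each sum $\sum_{t>p}e_{t-j}$ equals minus the sum of $p$ omitted terms, so it is at most $\sqrt p$ in absolute value. Thus $1-R_n(b)\ge\lambda_{\min}(\Gamma)-C/n$.

On the diagonal, $1-\Gamma_{ii}\ge0$ and $\mathsf E^*(1-\Gamma_{ii})=p/n$.

For the other entries, note that sums over distinct indices satisfy

$$\sum y_i^2y_j^2\le1,\qquad\sum y_i^2y_jy_k=2\sum y_i^4-1,\qquad\sum y_iy_jy_ky_l=-3\sum y_i^2y_jy_k.$$

So the corresponding moments of the $e_t$ are $O(n^{-2})$, $O(n^{-3})$ and $O(n^{-4})$. For $i\ne j$, the expansion of $\Gamma_{ij}^2$ has at most $n$, $2n$ and $n^2$ terms of these three types. Hence $\mathsf E^*\Gamma_{ij}^2\le C/n$.

By Markov's inequality, $\Gamma$ is within $1/4$ of the identity in operator norm with probability at least $1-C/n$. ∎

**Lemma 4.4.** *Let $|b|\le n$, $|X_1|\le n^K$ and $\max_i|y_i|\le n^K$. Suppose that no interval of length $2n^{-K}$ contains more than $K\ln n$ of the $y_i$. Then $\mathsf P^*(T_n(b)>C)\le Cn^{-1/4}\ln n$.*

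*Proof.* Given the draws at times $2,\dots,N-1$, the first draw is uniform over at least $n^{1/4}$ remaining items. At most $pK\ln n$ of them lie within $n^{-K}$ of some $\mu_i$. So (4.2) holds, with coefficients $b$, $L=N$ and some exponent $C_1$, outside an event of probability $Cn^{-1/4}\ln n$.

Let $F$ be the empirical d.f. of the $y_i$. Let $F_t$ be that of the $n-t+1$ items not drawn before time $t$. Hoeffding's inequality for sampling without replacement [7] gives

$$\mathsf P^*(|F_t(x)-F(x)|>s)\le2e^{-2(n-t+1)s^2}.$$

Only the points $x=y_i$ matter. Thus, with probability at least $1-2/n^2$, we have $\|F_t-F\|\le(2\ln n/(n-t+1))^{1/2}$ for all $t$. On this event, any weights $w_t\in[0,1]$ with sum $W$ satisfy

$$\sum_tw_t\|F_t-F\|\le\sqrt{2\ln n}\int_0^Ws^{-1/2}\,ds\le3\sqrt{W\ln n}. \tag{4.6}$$

For each integer $j\ge\ln n$, take an $n^{-C_1-1}$-net of the ball $\|(\theta,a)\|_*\le n^{C_1}e^j$ with at most $e^{Cj}$ points. For a net point the weights $w_t$ are predictable. So the variables $w_t[I(e_t\le x)-F_t(x)]$ are martingale differences with conditional variances at most $w_t$.

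Apply (4.1) with $y=C_2j$ and $C_2$ large, and sum over $j$, the net points and $x=y_1,\dots,y_n$. With probability at least $1-1/n$, all of them satisfy

$$\Big|\sum_{t\le N}w_t[I(e_t\le x)-F_t(x)]\Big|\le C(\sqrt{jW}+j). \tag{4.7}$$

Now take any $\zeta\in\mathcal V$ and put $j=\lceil\kappa\rceil$. By (4.2), its parameter lies in the $j$-th ball, and passing to the nearest net point changes each $w_t$ by at most $1/n$. This changes $W$ and the numerator of $T_n(b)$ by at most $1$. Hence (4.6) and (4.7) give $T_n(b)\le C$. ∎

### 4.3. Proof of Theorem 2.1

We work on the event where $\beta\in\mathcal C_n$, $\|G_n-G\|\le\delta$, and the conclusions of Lemma 4.2 hold with $K=K_1+2$. The exponent $K_1$ is fixed in Step 1 and depends only on $p$ and $A$. This event has probability at least $1-\alpha_n-C/n$.

Take any $b\in\mathcal C_n$. Put $d=\beta-b$ and $Z_t=d^TX_t$, so that $e_t=e_t(b)=\varepsilon_t+Z_t$. Let $h=n^{-2A}$.

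*Step 1: the residuals are polynomially bounded.* Since $p_R(b)>\alpha_n/2$, Lemma 4.3 gives $R_n(b)\le1/2$. Linear filters commute, so for $t>p$

$$e_t-\sum_j\beta_je_{t-j}=\varepsilon_t-\sum_jb_j\varepsilon_{t-j}.$$

In the definition of $R_n(b)$, take $a=0$ and $c$ proportional to $(1,-\beta^T)$, a vector of length at least $1$. This gives

$$\sum_t(e_t-\bar e)^2\le2\sum_{t>p}\Big(\varepsilon_t-\sum_jb_j\varepsilon_{t-j}\Big)^2\le n^C.$$

Also $|e_1|\le n^{2A}+2n^{A+1}$. Hence all $|e_t|$, $|\varepsilon_t|$ and $|Z_t|$ are at most $n^{K_1}$, for some $K_1=K_1(p,A)$.

*Step 2: $T_n(b)\le C$.* Apply (4.5) to $\zeta_t=x+2h-Z_t$ and $\zeta'_t=x-h-Z_t$. It shows that no interval $[x,x+2h]$ contains more than $C\ln n$ residuals. So Lemma 4.4, with a sufficiently large $K$, applies to the numbers $e_t(b)$.

For large $n$ we have $p_T(b)>\alpha_n/2>Cn^{-1/4}\ln n$, and therefore $T_n(b)\le C$. Since $\beta\in\mathcal C_n$, also $T_n(\beta)\le C$.

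*Step 3: comparison of the two sets of residuals.* Let $m$ be a median of $Z_1,\dots,Z_N$, and put $z_t=Z_t-m$. For $|s|\le1$ define

$$\nu_\pm(s)=\#\{t\le N:\ \pm z_t\ge s+h\},\qquad r(\nu)=\sqrt{\frac{\ln n}{\nu}}+\frac{\ln n}{\nu},$$

with $r(0)=\infty$. Note that $r(\nu)\ge\delta$ for $\nu\le n$.

Take $\zeta_t=(z_t-s)/h$. Then $\kappa\le C\ln n$ and $W\ge\nu_+(s)$. If $w_t>0$ then $z_t>s$, so $e_t\le x+m$ implies $\varepsilon_t\le x-s$. When $\nu_+(s)>0$, the bounds on $T_n(b)$ and $T_n(\beta)$ give, with $r=r(\nu_+(s))$,

$$G_{n,b}(x+m)\le\frac1W\sum_{t\le N} w_tI(e_t\le x+m)+Cr\le\frac1W\sum_{t\le N} w_tI(\varepsilon_t\le x-s)+Cr\le G(x-s)+Cr.$$

The choice $\zeta_t=(-z_t-s)/h$ gives the corresponding lower bound. Thus, for all $x$ and $|s|\le1$,

$$G(x+s)-Cr(\nu_-(s))\ \le\ G_{n,b}(x+m)\ \le\ G(x-s)+Cr(\nu_+(s)). \tag{4.8}$$

At $s=-h$ we have $\nu_\pm\ge N/2$, while $\|G(\cdot\pm h)-G\|\le C/n^2$. Hence

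$$\|G_{n,b}(\cdot+m)-G\|\le C\delta, \tag{4.9}$$

which proves $1^0$.

*Step 4: the size of $z_t$.* Let $0<s\le1$. By (4.8) and (4.9),

$$\sup_x[G(x+s)-G(x)]\le Cr(\nu_\pm(s)).$$

By the tail condition, $G$ gives mass at least $1/2$ to an interval of length $C$. So the left side is at least $s/C$, and therefore $\nu_\pm(s)\le Cs^{-2}\ln n$. It follows that

$$\#\{t\le N:\ |z_t|\ge s\}\le n\min\{1,C\delta^2/s^2\},\qquad0<s\le1. \tag{4.10}$$

For $s\ge2h$ this comes from $\nu_\pm(s/2)$, and for $s<2h$ it is trivial.

Let $\mathcal T=\{t\le N:|z_t|\le1\}$, and let $\bar z$ be the mean of $z_t$ over $\mathcal T$. Integrating (4.10) and using Jensen's inequality, we get

$$n-|\mathcal T|\le Cn^{1/4},\qquad\sum_{\mathcal T}|z_t-\bar z|\le Cn\delta,\qquad\sum_{\mathcal T}|z_t-\bar z|^{3/2}\le Cn\delta^{3/2}. \tag{4.11}$$

*Step 5: proof of $2^0$.* Put $a=m+\bar z$ and $\zeta_t=x+\bar z-z_t$. Then $G_{n,b}(x+a)=n^{-1}\sum_tI(\varepsilon_t\le\zeta_t)$.

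Under Condition (ii) the density is bounded by $C$, and $|G(x+s)-G(x)-sg(x)|\le A|s|^{3/2}$. The linear terms sum to zero over $\mathcal T$. Hence (4.11) gives

$$\frac1n\sum_t|G(\zeta_t)-G(x)|\le C\delta,\qquad\Big|\frac1n\sum_t[G(\zeta_t)-G(x)]\Big|\le C\delta^{3/2}.$$

For $|x|\le3n^{K_1}$, apply (4.5) with $\zeta'_t=x$. For other $x$, the values $G_{n,b}(x+a)$ and $G_n(x)$ are both $0$ or both $1$. Thus

$$\|G_{n,b}(\cdot+a)-G_n\|\le C\delta^{3/2}. \tag{4.12}$$

∎

### 4.4. Proof of Theorem 2.2

The event (2.2) implies that $\beta\notin\mathcal C_n$ or $D_n(\beta)>c_n$. With (2.1), this gives $1^0$ and the upper bound in $3^0$.

Since $\mathcal H$ is closed under shifts, the functional $H\mapsto\inf_{F\in\mathcal H}\|H-F\|$ is $1$-Lipschitz with respect to $\operatorname{dist}$. The numbers $c_n$ are bounded. So $2^0$ and the lower bound in $3^0$ follow from the two parts of Theorem 2.1. ∎

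### 4.5. Proof of Theorem 2.3

The construction uses the forward-looking stationary component of an explosive series. The same component causes the inconsistency of least squares in vector autoregressions with a common explosive root [17].

Take $u_{-1}=H/2$ and $u_0=H$, and put $v_t=u_t-2u_{t-1}$. Then $v_0=0$, and the data are in one-to-one correspondence with $v=(v_1,\dots,v_n)$, with unit Jacobian.

In the first model, $\beta=(4,-4)^T$ and $G=N(0,1)$, so $v_t=2v_{t-1}+\varepsilon_t$. Extend the innovations beyond time $n$ and put $y_t=-\sum_{j\ge1}2^{-j}\varepsilon_{t+j}$. Then

$$v_t=y_t-2^ty_0, \tag{4.13}$$

where $(y_t)$ is a centred Gaussian sequence with covariance $2^{-|t-s|}/3$.

The second model is a mixture. Draw $\xi\sim N(0,1/3)$, put $\lambda=2+2\xi/H$, and take $\beta=(\lambda+\frac12,-\frac\lambda2)^T$ and $G=N(0,1/4)$. The innovations are $y'_t-y'_{t-1}/2$, where

$$y'_t=u_t-\lambda u_{t-1}=v_t-2\xi u_{t-1}/H.$$

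So the joint density of $(\xi,v)$ is $\varphi_{1/3}(\xi)\prod_{t=1}^n\varphi_{1/4}(y'_t-y'_{t-1}/2)$, where $\varphi_s$ is the $N(0,s)$ density.

Fix $(\xi,v)$ and let $H\to\infty$. Then $y'_t\to v_t-2^t\xi$ for $0\le t\le n$, and the joint density converges pointwise to a probability density. Under the limit, the sequence $v_t-2^t\xi$ starts from $-\xi$ and is a stationary Gaussian autoregression with covariance $2^{-|t-s|}/3$. So the limit law of $v$ is that of (4.13).

By Scheffé's lemma, the total variation distance between the laws of the data in the two models tends to zero. The mixing probability of $|\beta|>6$ also tends to zero.

Let $2c=\operatorname{dist}(N(0,1),N(0,1/4))>0$. An estimator cannot be at distance less than $c$ from both laws. So the sum of its two error probabilities is at least $1-o(1)$ as $H\to\infty$, uniformly over estimators. Take $H$ large. ∎

### 4.6. Proof of Theorem 3.1

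We keep the event and the notation of Section 4.3. Put $\tau=1-\sum_j\beta_j$. For $t>p$, equation (1.1) gives

$$\sum_jd_j\varepsilon_{t-j}=Z_t-\sum_j\beta_jZ_{t-j}=\tau m+z_t-\sum_j\beta_jz_{t-j}. \tag{4.14}$$

$1^0$. By Condition (i), there is $c_0=c_0(p,A)>0$ such that the vector $(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$ falls in any given slab of width $c_0$ with probability at most $1/4$.

These vectors form $p$ i.i.d. subsequences, and slabs form a Vapnik–Chervonenkis class. So, with probability at least $1-C/n$, no slab of width $c_0$ contains more than $n/3$ of them.

By (4.10), with $s$ a large multiple of $\delta$, the left side of (4.14) is within $C\delta$ of $\tau m$ for at least $n/2$ values of $t$. Hence $c_0|d|\le2C\delta$.

$2^0$. With probability at least $1-Cn^{-1/4}$, we have $|\sum_t\varepsilon_t|\le n^{3/4}$ and $\sum_t\varepsilon_t^2\le n^{5/4}$.

Average (4.14) over those $t$ for which $t,t-1,\dots,t-p$ all belong to $\mathcal T$. This omits at most $Cn^{1/4}$ indices. So each $z_{t-j}$ averages to $\bar z+O(n^{-3/4})$. By the Cauchy–Schwarz inequality, each $\varepsilon_{t-j}$ averages to $O(n^{-1/4})$. Together with $1^0$, this gives

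$$|\tau a|\le C\delta n^{-1/4}+Cn^{-3/4},\qquad\text{so}\qquad|a|\le C\delta^{3/2}.$$

Now (4.5), applied to constant sequences, gives $\|G_n(\cdot-a)-G_n\|\le C\delta^{3/2}$. Combine this with (4.12).

For large $n$, all the exceptional events together have probability at most $2\alpha_n$. ∎

### 4.7. Proof of Theorem 3.2

Statement $1^0$ follows from (2.1), as in Section 4.4.

For $2^0$, the mixtures (3.2) satisfy Conditions (i)–(iii) with a common constant $A$. Put

$$S_n(x)=n^{1/2}[G_n(x)+G_n(-x)-1],\qquad r=n^{1/2}\|G_{n,b}-G_n\|.$$

Replacing $G_n$ by $G_{n,b}$ changes $S_n$ by at most $2r$. The function $S_n^2$ has total variation at most $4n^{1/2}\|S_n\|$, so changing the integrating measure costs at most $4r\|S_n\|$. Therefore

$$|\omega_n^2(b)-\omega_n^2(\beta)|\le8r\|S_n\|+4r^2. \tag{4.15}$$

By Donsker's theorem, $S_n$ converges weakly in the supremum norm to the continuous process that appears in $\omega^2_\infty(\rho)$. Also $\|G_n-P\|\to0$ in probability. Hence $\|S_n\|=O_P(1)$ and $\omega_n^2(\beta)\xrightarrow{d}\omega_\infty^2(\rho)$.

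The limit law has no atoms, and for $\rho=0$ its d.f. is strictly increasing on $(0,\infty)$. So $q_n\to q$.

The laws of $S_n$ and $\omega_n^2(\beta)$ do not depend on $\beta$ or $X_1$. The assertion now follows from (2.1), (4.15) and Theorem 3.1. ∎
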